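# Critical avalanches in the molecular chaos regime of an integrate-and-fire network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-law avalanches in spiking networks have been attributed either to criticality or to molecular chaos, the asymptotic independence of the neurons of a large network. We prove that both hold at once in an inhibition-dominated network of leaky integrate-and-fire neurons without plasticity. The network has a subthreshold drive, synaptic targets redrawn at each spike and exponentially distributed excitatory amplitudes. It starts from a subcritical state, and its noise rate and synaptic delay vanish as suitable powers of its size. On an explicit open set of parameters, neurons become independent and, after a finite transient, the branching ratio stays at one. Avalanches delimited by empty time bins then converge to a critical branching law, with exponents 3/2 and 2, a parabolic mean shape and the crackling noise relation. A longer delay removes every empty bin without changing the mean-field limit. We also show that the excursions of a continuous common rate can have these exponents only at a null set of thresholds.

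## 1. Introduction

Many natural systems release their activity in bursts whose sizes span several orders of magnitude. Statistical physics associates such bursts with critical points [1,2]. It predicts power laws $s^{-\tau}$ and $n^{-\alpha}$ for sizes and durations, and a collapse of the mean burst profiles onto one curve. It also predicts that the mean size grows as the duration to the power $\gamma=(\alpha-1)/(\tau-1)$, which is the crackling noise relation. Neuronal avalanches in cortical tissue show these features [3,4], with exponents often compared to the values $\tau=3/2$ and $\alpha=2$ of a critical branching process.

Touboul and Destexhe [5] questioned the inference from these statistics to criticality. They simulated Brunel's integrate-and-fire network [6] with dominant inhibition and subthreshold input, and found similar exponents throughout a region of parameters. They attributed this to molecular chaos, under which neurons behave as independent units sharing a firing rate. They also asked how power laws of this origin could be told apart from critical ones. Later work found that common input can imitate further signatures of criticality [7,8], and even the entire law of a self-exciting process with exponential kernel [9].

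Another line of work asks how a network could become critical by itself. The usual answers involve synaptic depression or homeostasis [10–12], and it has been argued that nonconservative networks only hover around the critical point [13]. Martinello et al. [14] observed that sustained activity produces scale-free *causal* cascades. These overlap in time, so they differ from the avalanches seen by binning a recording. Outside neuroscience, slow recovery combined with rare ignition is a known route to criticality in mean-field forest fires [15], and a related feedback underlies self-organized branching processes [16]. Rigorous results exist for forest fires on the complete graph [17] and for one-dimensional activated random walk [18].

In this paper we prove that the phenomenon reported in [5] occurs in a variant of Brunel's network with weak noise and short delays, and we identify its cause in that model. The leak and recurrent inhibition supply a feedback of the forest fire type. The network satisfies molecular chaos and is also critical, on an open set of parameters. We know of no earlier proof of the critical branching law for time-binned avalanches in a leaky excitatory-inhibitory network without plasticity.

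## 2. Avalanches in an inhibition-dominated spiking network

The network has $n_E=\lfloor fN\rfloor$ excitatory and $n_I=N-n_E$ inhibitory neurons, with $0<f<1$. We choose units in which the membrane time constant and the mean excitatory amplitude are $1$ and the threshold is $0$. The drive $\mu$ and the reset potential $v_r$ are negative.

Time advances in steps equal to the synaptic delay $D$, which is also the bin width. Let $Z_k^E$ and $Z_k^I$ be the numbers of spikes of each type in bin $k$, and let $Z_k=Z_k^E+Z_k^I$. From the potential $v_i(k)<0$ of neuron $i$ we form

$$
\tilde v_i=\mu+(v_i(k)-\mu)e^{-D}+\sum_{j=1}^{P_{ik}}J_{ikj}-gP'_{ik}. \tag{1}
$$

Here $g>0$, the amplitudes $J_{ikj}$ are exponential with mean $1$, and $P_{ik},P'_{ik}$ are Poisson with respective means

$$
x_k=\varepsilon D+K_E\frac{Z_k^E}{n_E},\qquad y_k=K_I\frac{Z_k^I}{n_I}.
$$

All these variables are independent given the past. If $\tilde v_i<0$, then $v_i(k+1)=\tilde v_i$. Otherwise the neuron spikes in bin $k+1$ and $v_i(k+1)=v_r$.

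Each spike thus reaches a Poisson number of random targets, as in models with unreliable synapses [19]. The constants $K_E,K_I>0$ play the role of Brunel's in-degrees, and $\varepsilon$ is the rate of external excitatory events per neuron. Exponential amplitudes were used for single neurons in [20].

With $\chi=1-e^{-g}$, we assume

$$
K_Ee^{\mu}>1,\qquad B_0:=\chi K_I-K_E(\log K_E-1+e^{v_r})>0. \tag{H}
$$

The first inequality says that a spike can spread in the resting network. The second says that inhibition dominates. For example, (H) holds with $K_E=3.2$, $K_I=0.8$, $g=5$, $v_r=-3$ and any $\mu\in(-1.16,0)$. The noise and the delay scale as

$$
\varepsilon=N^{-a},\qquad D=N^{-b},\qquad 0<a<1,\quad b>0. \tag{2}
$$

One excitatory input fires a neuron of potential $v$ with probability $e^v$. The *branching ratio* of a distribution $\rho$ of potentials is therefore

$$
m(\rho)=K_E\langle e^v,\rho\rangle .
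$$

We write $M_k^E$ and $M_k^I$ for its values at the empirical distributions of the two populations.

Initially $Z_0=0$, and the potentials are independent with a common law $\rho_0$. We assume that $\rho_0$ has a finite mean $\bar v$ and that $m(\rho_0)<1$. Let $t_*$ be the first time at which the leak alone brings the branching ratio to one, that is, $K_E\langle \exp(\mu+(v-\mu)e^{-t}),\rho_0\rangle=1$. Jensen's inequality gives

$$
t_*\le \log\frac{\mu-\bar v}{\mu+\log K_E}. \tag{3}
$$

An *avalanche* is a maximal run of nonempty bins. Its profile is the sequence of its spike counts, its size $S$ is their sum, and its duration $T$ is their number.

Let $Q$ be the law of the profile $(Y_0,\dots,Y_{T-1})$ of a Galton–Watson process with $Y_0=1$ and offspring generating function

$$
G(s)=1-f+fe^{(s-1)/f}.
$$

This process is critical. As recalled in Appendix B, for $0<x<1$,

$$
\begin{aligned}
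Q(S=s)&\sim\sqrt{f/2\pi}\;s^{-3/2}, & Q(T=n)&\sim 2f\,n^{-2},\\
\mathbb E_Q[Y_{\lfloor xn\rfloor}\mid T=n]&\sim n\,x(1-x)/f, & \mathbb E_Q[S\mid T=n]&\sim n^2/(6f).
\end{aligned} \tag{4}
$$

Hence $(\tau,\alpha,\gamma)=(3/2,2,2)$, the crackling noise relation holds, and the mean shapes collapse onto a parabola.

Fix a recording window $[t_1,t_2]$ with $t_*<t_1<t_2$. Let $Q_N$ be the empirical distribution of the profiles of the avalanches that start in this window, in a single run of the network. "With high probability" means with probability tending to one as $N\to\infty$.

**Theorem 1 (avalanches).** *Assume (H), (2) and the initial conditions above.*

*(i) Suppose $1-b<a<b$. Then, in probability, the number of avalanches starting in the window tends to infinity and $\|Q_N-Q\|_{\rm TV}\to0$. Moreover, for every*

$$
0<r<r_0:=\min\Big\{a,\ \frac{1-a}{2},\ a+b-1,\ b-a\Big\},
$$

*we have, in probability,*

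$$
\max_{1\le s\le N^{2r}}\Big|\frac{Q_N(S>s)}{Q(S>s)}-1\Big|\to0,\qquad
\max_{1\le n\le N^{r}}\Big|\frac{Q_N(T>n)}{Q(T>n)}-1\Big|\to0 .
$$

*(ii) Suppose $a<1-b$. Then with high probability the window contains no empty bin.*

The two cases are analogues of the synchronous and asynchronous irregular recordings of [5]. Case (i) applies to a nonempty range of $a$ whenever $b>1/2$. For $a=1/3$ and $b\ge1$, the size law holds up to $N^{2/3-\delta}$ for every $\delta>0$.

To describe the mean-field limit, take a locally bounded function $\nu\ge0$. Consider one neuron with initial law $\rho_0$ and leak $\dot v=\mu-v$. It receives Poisson excitatory and inhibitory inputs at rates $K_E\nu(t)$ and $K_I\nu(t)$, with the amplitudes, threshold and reset above. Writing $\rho_t$ for its law, we impose

$$
m(\rho_t)\le1\ \text{ for all }t,\qquad \nu(t)\,\big(1-m(\rho_t)\big)=0\ \text{ for almost every }t. \tag{5}
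$$

**Theorem 2 (molecular chaos and criticality).** *Assume (H), (2) and the initial conditions above.*

*(i) Problem (5) has a solution $\nu$, unique up to null sets, which does not depend on $a$ or $b$. It vanishes before $t_*$. For $t>t_*$, we have $\nu(t)>0$ and $m(\rho_t)=1$.*

*(ii) On $[0,t_2]$, the trajectories of any fixed set of neurons converge in law, in the Skorokhod topology, to independent copies of the corresponding limit neuron. The cumulative number of spikes per neuron converges to $\int_0^t\nu$, uniformly and in probability.*

*(iii) For $0<\kappa<\min\{a,(1-a)/2,b/2\}$, with high probability $|M_k^E-1|\le N^{-\kappa}$ for every $k$ with $kD\in[t_1,t_2]$.*

## 3. Molecular chaos and the branching ratio

### 3.1 The mean-field equation

Define the bounded linear functionals

$$
A(\rho)=K_E\langle(\mu-v)e^v,\rho\rangle,\quad
\Gamma(\rho)=K_E\langle(e^{v_r}-1-v)e^v,\rho\rangle,\quad
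B=\chi K_I\,m-K_E\Gamma .
$$

An inhibitory input changes $e^v$ by $-\chi e^v$. An excitatory input changes it on average by

$$
\int_0^{-v}e^{v+u}e^{-u}\,du+e^ve^{v_r}-e^v=(e^{v_r}-1-v)e^v .
$$

Along the limit dynamics we therefore have $\dot m=A-B\nu$. Jensen's inequality for the concave function $-u\log u$ gives

$$
B\ge m\,(B_0+K_E\log m)\ge B_0-C|m-1|. \tag{6}
$$

Thus, near $m=1$, activity lowers the branching ratio whatever the distribution of potentials.

Let $\nu$ solve (5). It vanishes as long as $m<1$, so $m$ first reaches $1$ at $t_*$, and $A(\rho_{t_*})\ge0$. Almost everywhere on $\{m=1\}$ we have $\dot m=0$, hence $\nu=A/B$. It follows that $\nu\le A^+/B_0$ almost everywhere, and that

$$
\dot A=K_E\langle(\mu-v)^2e^v,\rho_t\rangle-A+O(\nu)\ \ge\ K_E\langle(\mu-v)^2e^v,\rho_t\rangle-CA^+ .
$$

The first term on the right is strictly positive, because $\rho_t=\delta_\mu$ would give $m=K_Ee^\mu>1$. So $A$ cannot become negative after $t_*$. Then $e^{Ct}A$ is strictly increasing, and $A>0$ for all $t>t_*$.

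Since $\dot m=A$ wherever $m<1$, the ratio cannot fall below one again. Therefore

$$
m(\rho_t)=1,\qquad \nu(t)=A(\rho_t)/B(\rho_t)>0\qquad(t>t_*). \tag{7}
$$

For two solutions, coupling the Poisson inputs gives $\|\rho_t-\tilde\rho_t\|_{\rm TV}\le C\int_0^t|\nu-\tilde\nu|$. Equations (6) and (7) give $|\nu-\tilde\nu|\le C\|\rho_t-\tilde\rho_t\|_{\rm TV}$. Gronwall's lemma proves uniqueness. Existence is obtained in Section 3.4.

### 3.2 Fluctuations in the finite network

We work up to time $t_3=t_2+1$. Fix $\kappa$ as in Theorem 2 and put

$$
\Delta=N^{-\kappa},\qquad \zeta=N^{-1/2}\log N.
$$

We write $X\ll Y$ when $X/Y=O(N^{-c})$ for some $c>0$. Since $\kappa<1/3$, the choice of $\kappa$ gives

$$
\varepsilon\ll\Delta,\qquad \zeta\ll\Delta,\qquad D\ll\Delta^2,\qquad \Delta^{-1}\ll\varepsilon N\Delta\ll N\Delta^2 . \tag{8}
$$

All $o(\cdot)$ bounds below are deterministic and uniform in the time indices.

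Let $\Pi_k$ be the one-step Markov kernel of a neuron with input means $x_k,y_k$. Define $\bar\rho_0=\rho_0$ and $\bar\rho_{k+1}=\bar\rho_k\Pi_k$. This random measure is the law of a test neuron that receives the network's input and does not feed back. Write $m_k,A_k,\Gamma_k,B_k$ for the functionals evaluated at $\bar\rho_k$, and set

$$
z_k=Z_k^E,\quad \lambda_k=D+x_k+y_k,\quad \Lambda_k=\sum_{l<k}\lambda_l,\quad \eta=\frac{\varepsilon Dn_E}{K_E},\quad \theta=\frac{n_I}{n_E}.
$$

A neuron receives two or more inputs in one step with probability $O(\lambda_k^2)$. Also, a polynomial times $e^v$ is bounded on $(-\infty,0)$, as are its derivatives along the leak. Hence the increments of $m_k,A_k,\Gamma_k$ are $O(\lambda_k)$, and

$$
m_{k+1}-m_k=DA_k+x_k\Gamma_k-\chi y_km_k+O(\lambda_k^2). \tag{9}
$$

Given the past, neurons spike independently. Neuron $i$ does so with probability $x_k(e^{v_i(k)}+O(\lambda_k))$, and this probability is at most $x_k$. The conditional means $q_k^X$ of $Z_{k+1}^X$ therefore satisfy

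$$
q_k^E=(z_k+\eta)\big(M_k^E+O(\lambda_k)\big),\qquad q_k^I=\theta(z_k+\eta)\big(M_k^I+O(\lambda_k)\big). \tag{10}
$$

The next two estimates hold for $X=E,I$ and are proved in Appendix A.

**Lemma 1.** *For each fixed $L$, with high probability $|M_k^X-m_k|\le\zeta$ for all $k$ such that $\Lambda_k\le L$.*

**Lemma 2.** *Let $(w_l)$ be an adapted sequence bounded by a constant. With high probability, for all $j<k\le\lceil t_3/D\rceil$,*

$$
\Big|\sum_{l=j}^{k-1}w_l\,(Z_{l+1}^X-q_l^X)\Big|\le C\big(\sqrt{V\log N}+\log N\big),\qquad V=\sum_{l=j}^{k-1}q_l^X .
$$

We apply Lemma 2 to finitely many weight sequences, and work on the event where all these estimates hold.

### 3.3 Inhibition prevents runaway activity

For a stretch of steps $[j,k)$, write $t=(k-j)D$ and $U=U(j,k)=\sum_{l=j}^{k-1}z_l$. Sums without limits run over this stretch.

**Lemma 3.** *With high probability, for all steps and stretches up to time $t_3$,*

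$$
m_k\le1+\Delta,\qquad Z_k\le CN\Delta^2,\qquad U\le CN(t+\Delta),\qquad \sum\lambda_l\le C(t+\Delta).
$$

*Proof.* Take large constants $R$ and $L$. In this proof, $C$ and $c$ depend on neither. Let $\sigma$ be the first step at which one of the bounds

$$
m_k\le1+\Delta,\qquad Z_k\le R^3N\Delta^2,\qquad \Lambda_k\le L \tag{11}
$$

fails, or $\lceil t_3/D\rceil$ if that comes first. We show that (11) still holds at $\sigma$.

*Two balance equations.* For $l<\sigma$ we have $\lambda_l=o(\Delta)$. Consider a stretch with $k\le\sigma$. We combine (8), (10), both lemmas and the inequality $\sqrt{V\log N}\le\Delta V/\log N+\Delta^{-1}\log^2N$. This gives

$$
z_k-z_j=\sum(m_l-1)z_l+\eta\sum m_l+o(\Delta U+\varepsilon N\Delta). \tag{12}
$$

Since $z_k\ge0$ and $m_l\le1+\Delta$,

$$
\sum|m_l-1|z_l\le3\Delta U+z_j+C\varepsilon N(t+\Delta)=o\big(U+N(t+\Delta)\big). \tag{13}
$$

Next apply Lemma 2 to the inhibitory spikes, with weights $1$ and $m_l$. Shifting the index by one costs boundary terms $o(N\Delta)$ and changes each weight by $o(1)$. Using (13), we obtain

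$$
\sum y_l=\frac{K_IU}{n_E}+o\Big(\frac UN+t+\Delta\Big),\qquad
\sum m_ly_l=\frac{K_I}{n_E}\sum m_lz_l+o\Big(\frac UN+t+\Delta\Big). \tag{14}
$$

In particular $\sum\lambda_l\le C(t+U/N)+o(\Delta)$. Summing (9) now gives

$$
m_k-m_j=D\sum A_l-\frac1{n_E}\sum B_lz_l+o\Big(\frac UN+t+\Delta\Big). \tag{15}
$$

By (6) and (13), this implies

$$
m_k-m_j\le Ct-cU/N+o(\Delta). \tag{16}
$$

*Total activity.* Suppose first that $m_l\le1-R^2\Delta$ throughout the stretch. Then (12) gives $(R^2-1)\Delta U\le z_j+C\varepsilon N(t+\Delta)$, so

$$
U\le3RN\Delta+o(Nt). \tag{17}
$$

Otherwise, let $i$ be the last index in the stretch with $m_i>1-R^2\Delta$. Apply (16) on $[j,i)$ and (17) on $[i+1,k)$, and use $z_i=o(N\Delta)$. In both cases,

$$
U\le CN(t+R^2\Delta). \tag{18}
$$

Thus $\Lambda_\sigma\le C(t_3+1)$, which is less than $L$ when $L$ is large.

*Activity in one bin.* Let $1\le k\le\sigma$. By (18), one of the $\lceil\Delta/D\rceil$ steps before $k$ has $z_j\le CR^2ND$. If there are fewer steps than this before $k$, take $j=0$. Equations (12) and (18) then give $z_k\le CR^2N\Delta^2$. Lemma 2 gives $Z_k^I\le C(q_{k-1}^I+\log N)\le CR^2N\Delta^2$. For large $R$, the second bound in (11) therefore holds at $\sigma$.

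*The branching ratio.* Suppose $m_\sigma>1+\Delta$, and let $j-1$ be the last earlier step at which $m\le1+\Delta/2$. One step changes $m$ by $o(\Delta)$, so (16) forces $(\sigma-j)D\ge c\Delta$.

For $k$ in the second half of $[j,\sigma]$, we have $\eta(k-j)\ge c\,\varepsilon N\Delta$. Equation (12) then gives $z_k\ge\frac\Delta4U(j,k)+1$, that is,

$$
U(j,k+1)\ge(1+\Delta/4)\,U(j,k)+1 .
$$

Hence $U(j,\sigma)\ge\exp(c\Delta^2/D)$. By (8) this exceeds every power of $N$, contradicting (18). ∎

From now on $R$ and $L$ are fixed, and constants may depend on them.

### 3.4 Propagation of chaos at the critical point

Set $u_N(t)=U(0,\lfloor t/D\rfloor)/n_E$. Take any sequence of realizations in the high-probability events above. By Lemma 3, every subsequence has a further subsequence along which $u_N$ converges uniformly to a nondecreasing Lipschitz function $u$. By (14), the cumulative sums of $x_l$ and $y_l$ converge uniformly to $K_Eu$ and $K_Iu$.

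Construct the test neuron from two unit-rate Poisson processes, read at these cumulative sums, with independent amplitudes attached to the excitatory points. Almost surely:

- only finitely many inputs arrive;
- no Poisson point corresponds to a level at which $u$ is flat;
- the limiting arrival times are distinct;
- no limiting input lands exactly on the threshold.

The trajectory therefore converges almost surely to that of the limit neuron with $\nu=\dot u$. Consequently $m_{\lfloor t/D\rfloor}$ and $A_{\lfloor t/D\rfloor}$ converge to $m(\rho_t)$ and $A(\rho_t)$. The convergence is uniform, since their increments over a stretch are $O(t+\Delta)$.

Lemma 3 gives $m(\rho_t)\le1$, and (13) gives $\int(1-m)\,du=0$. So $\nu$ solves (5) on $[0,t_3]$, and $t_3$ is arbitrary. Together with Section 3.1, this proves Theorem 2(i). Uniqueness also shows that the full sequence $u_N$ converges in probability to the deterministic function $u$.

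Now construct every neuron of the network in the same way, from its own initial value, Poisson processes and amplitudes. By the continuity just established, each trajectory converges in probability to a function of that neuron's own randomness. These limits are independent. Together with (14), this proves Theorem 2(ii).

It remains to bound $m_k$ from below. Fix $t_0\in(t_*,t_1)$. By (7) and uniform convergence, $A_l\ge c>0$ and $m_l=1+o(1)$ for $lD\in[t_0,t_3]$.

Suppose $kD\in[t_1,t_3]$ and $m_k\le1-R^2\Delta$. Let $j\ge t_0/D$ be the smallest index such that $m_l\le1-R^2\Delta$ for all $l\in[j,k]$. Equations (15) and (17) give

$$
m_k\ge m_j+c\,(k-j)D-C\Delta .
$$

If $j=\lceil t_0/D\rceil$, the right side exceeds $1$ for large $N$, which is impossible. Otherwise $m_j\ge1-R^2\Delta-o(\Delta)$, and so $m_k\ge1-C\Delta$.

We have shown that, with high probability, for all $kD\in[t_1,t_3]$,

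$$
|m_k-1|\le C\Delta,\qquad |M_k^X-m_k|\le\zeta,\qquad \lambda_k\le C\Delta^2,\qquad A_k\ge c . \tag{19}
$$

Since $\kappa$ can be increased slightly, Theorem 2(iii) follows. As $t_1>t_*$ was arbitrary, (19) also holds from slightly before $t_1$. ∎

## 4. Statistics of the avalanches

If $a<1-b$, then (10) and (19) give $q_k^E\ge\eta/2\gg1$. Lemma 2, applied to single steps, shows that no bin of the window is empty. This proves Theorem 1(ii).

For the rest of this section, assume $1-b<a<b$. Then $b>1/2$ and $b/2>(1-a)/2$. Fix $r<r_1<r_2<r_0$. Choose $\kappa$ close enough to $\min\{a,(1-a)/2\}$ that $r_2<\kappa$ and $r_2<b-1+2\kappa$. Put

$$
n=\lceil N^{-r_2}/D\rceil,\qquad \Theta=\frac{n}{ND}.
$$

These choices and (8) give

$$
\Delta+\eta\ll N^{-r_2},\qquad N\Delta^2\ll n,\qquad \zeta+\Delta^2\ll\frac1{ND},\qquad \Theta\gg1 . \tag{20}
$$

### 4.1 Periods of silence

A branching ratio close to one does not by itself produce empty bins. When $b<1$, the mean count per bin, of order $ND$, even diverges. The activity and the branching ratio behave like a predator and its prey, and we show that demographic noise drives this oscillator to extinction. The mechanism resembles the fade-out of recurrent epidemics studied by Bartlett [21].

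**Lemma 4.** *With high probability, every block of steps $\{j,\dots,j+n\}$ between times $t_1$ and $t_3$ contains a step with $z_l=0$.*

*Proof.* Write $h_l=m_l-1$. Sums run over $j\le l<j+n$. By Lemma 3 and (20), $U\le CNDn$. We show that survival through the block requires $\sum h_l\ge c\Theta$, whereas the dynamics imposes $\sum h_l\le o(\Theta)$.

*What survival requires.* Let $Y$ be a sum of independent Bernoulli variables with parameters at most $1/2$ and total mean $q\ge1/2$. Its variance is at least $q/2$ and its fourth central moment is at most $5q^2$. Hölder's inequality gives $\mathbb E|Y-q|\ge c\sqrt q$. By Cauchy–Schwarz,

$$
\mathbb E(\sqrt Y-\sqrt q)^2\ge\frac{(\mathbb E|Y-q|)^2}{4q}\ge c,
\qquad\text{and hence}\qquad
\mathbb E\sqrt Y\le\sqrt q\,(1-c/q).
$$

Apply this with (10), recalling that $\eta\to0$. Whenever $z_l\ge1$ and (19) holds at step $l$,

$$
\mathbb E\big[\sqrt{z_{l+1}}\mid\text{past}\big]\le\sqrt{z_l}\,\exp\Big(\frac{h_l}2+C(\zeta+\Delta^2)-\frac c{z_l}\Big).
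$$

Divide $\sqrt{z_l}$ by the product of the preceding exponential factors in the block, and stop when $z_l=0$ or (19) fails. This gives a nonnegative supermartingale with initial value at most $\sqrt N$.

By Markov's inequality and a union bound, with high probability every block on which $z_l\ge1$ throughout satisfies

$$
\sum h_l\ge c\sum\frac1{z_l}-Cn(\zeta+\Delta^2)-C\log N\ \ge\ c\,\Theta . \tag{21}
$$

The last step uses (20) and $\sum1/z_l\ge n^2/U\ge c\Theta$.

*What the dynamics allows.* Put $\tilde A_l=A_l+\varepsilon\Gamma_l$, which is bounded below by a positive constant on the block. Multiply (9) by $h_l/\tilde A_l$ and sum:

$$
D\sum h_l=\sum\frac{h_l(h_{l+1}-h_l)}{\tilde A_l}+\frac1N\sum w_lh_lz_l+\frac1N\sum w_l'h_lZ_l^I+O(\Delta^3), \tag{22}
$$

where

$$
w_l=-\frac{NK_E\Gamma_l}{n_E\tilde A_l},\qquad w_l'=\frac{N\chi K_Im_l}{n_I\tilde A_l}.
$$

The sequences $1/\tilde A_l$, $w_l$, $w_l'$ and $h_l$ are bounded and have increments $O(\lambda_l)$. Their total variation on the block is therefore bounded. To apply Lemma 2, we define the weights at all steps by truncating $\tilde A_l$ from below.

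Since $h_l(h_{l+1}-h_l)\le(h_{l+1}^2-h_l^2)/2$, summation by parts bounds the first sum in (22) from above by $C\Delta^2=o(n/N)$.

For the second sum, (10) and (19) give

$$
h_lz_l=(z_{l+1}-z_l)-(z_{l+1}-q_l^E)+O\big(\eta+(\zeta+\Delta^2)z_l\big).
$$

After multiplying by $w_l$ and summing, the three terms contribute respectively:

- $O(N\Delta^2)$, by summation by parts;
- $O\big(\sqrt{(NDn+n)\log N}\big)$, by Lemma 2;
- $O\big(\eta n+(\zeta+\Delta^2)NDn\big)$.

Each is $o(n)$ by (20). The same holds with $w_l'$ in place of $w_l$.

In the third sum, replacing $Z_l^I$ by $Z_{l+1}^I$ costs $O(N\Delta^2)$, again by summation by parts. Replacing $Z_{l+1}^I$ by $q_l^I$ costs $o(n)$ by Lemma 2. Finally $h_lq_l^I=\theta h_lz_l+O(\eta+\Delta^2z_l)$, so this sum is also $o(n)$.

Thus (22) gives $\sum h_l\le o(\Theta)$, which is incompatible with (21). ∎

Divide $[t_1,t_2]$ into order $N^{r_2}$ disjoint groups of three consecutive blocks. In each group, consider the first step with $z_l=0$, which by Lemma 4 lies in the first block. The following bin is empty except with conditional probability at most $N\varepsilon D=o(1)$. The third block contains a spike, by Lemma 2 and $\eta n\gg1$.

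By Markov's inequality, with high probability at least half of the groups contain the start of an avalanche. Therefore

$$
\text{at least }cN^{r_2}\text{ avalanches start in }[t_1,t_2]. \tag{23}
$$

### 4.2 Convergence to the critical branching law

Consider the following *ideal dynamics*. An empty bin is followed by one spike, which is excitatory with probability $f$. A nonempty bin with $z$ excitatory spikes is followed by independent Poisson numbers of excitatory and inhibitory spikes, with means $z$ and $z(1-f)/f$. Its avalanches have law $Q$.

Switch the network's count process to the ideal dynamics at time $t_3$, or earlier at the first failure of (19). The modified process has infinitely many avalanches. With high probability it agrees with the network up to $t_3$.

Stop each profile at its end, or at the first bin where its cumulative size exceeds $s_N=N^{2r_1}$. This takes time at most $(s_N+1)D=o(1)$. Let $\mathcal E$ be an event determined by the stopped profile, with $Q(\mathcal E)\ge N^{-r_1}$.

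We claim that, for each avalanche of the modified process that starts after $t_1$,

$$
\mathbb P(\mathcal E\mid\text{past})=(1+o(1))\,Q(\mathcal E), \tag{24}
$$

uniformly in $\mathcal E$ and in the past. Here we condition on the history up to the preceding empty bin, and on the next bin being nonempty.

We first make three replacements.

1. By (10) and (19), the first bin has its ideal law up to a total variation error $O(\Delta+\eta)$.
2. A bin containing only inhibitory spikes is followed by an empty bin, up to an error $O(\eta)$. This replacement is needed at most once.
3. When $z_l\ge1$, we replace the next two counts by independent Poisson variables with the same means. A sum of independent Bernoulli variables with parameters $p_i$ is within total variation distance $\sum p_i^2/\sum p_i$ of that Poisson law [22]. The cost is $O(x_l)=O(z_l/N)$ per step, and $O(s_N/N)$ in total.

Since $r_1<1/3$, the total error is $o(N^{-r_1})$. Use successive maximal couplings, and continue with the ideal dynamics after any disagreement. We obtain a process whose conditional laws are Poisson, with the ideal means multiplied by predictable factors in $[1-N^{-r_2},1+N^{-r_2}]$. Call its law $\hat{\mathbb P}$.

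Let $\mathcal L$ be the product, up to the stopping bin, of the ratios of the ideal to the perturbed Poisson probabilities. Under $\mathcal L\cdot\hat{\mathbb P}$ the stopped profile has its ideal law.

For an ideal mean $q$ and a perturbed mean $q(1+\delta)$, the $p$th moment of one such ratio is

$$
\exp\Big(q\big[(1+\delta)^{1-p}-1-(1-p)\delta\big]\Big).
$$

Take $p=\log^2N$. The ideal means sum to $O(s_N)$, so both $\hat{\mathbb E}\mathcal L^{p}$ and $\hat{\mathbb E}\mathcal L^{1-p}$ are at most $\exp(Cp^2s_NN^{-2r_2})=1+o(1)$. Hölder's inequality gives

$$
Q(\mathcal E)\le(1+o(1))\,\hat{\mathbb P}(\mathcal E)^{1-1/p},\qquad
\hat{\mathbb P}(\mathcal E)\le(1+o(1))\,Q(\mathcal E)^{1-1/p}.
$$

Since $Q(\mathcal E)^{1/p}\to1$, this proves (24).

The multiplicative Chernoff bound applies to adapted indicators satisfying (24). For fixed $\delta>0$, the frequency of $\mathcal E$ among the first $\ell$ avalanches lies in $(1\pm\delta)Q(\mathcal E)$, except with probability $2\exp(-c_\delta\,\ell\,Q(\mathcal E))$. Sum over $\ell\ge cN^{r_2}$ and use (23). We find that $Q_N(\mathcal E)/Q(\mathcal E)\to1$ in probability, uniformly over any family of polynomially many such events.

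Taking $\mathcal E$ to be a single finite profile gives convergence in total variation, because $Q$ is carried by the countable set of finite profiles. Taking $\mathcal E=\{S>s\}$ gives the statement on sizes.

For durations $d\le N^r$, use

$$
\{T>d\}\cap\{S\le s_N\}\ \subset\ \{T>d\}\ \subset\ \{T>d\}\cup\{S>s_N\}.
$$

The two outer events are determined by the stopped profile. By (4), $Q(S>s_N)=O(N^{-r_1})=o(Q(T>d))$ uniformly in $d$. This completes the proof of Theorem 1. ∎

## 5. Independent surrogates and the critical exponents

In this network, molecular chaos does not account for the avalanches. Take $1/2<b<1$ and $1-b<a<b$, and replace the neurons by $N$ independent Poisson units with the limiting rate $\nu(t)$. Each bin of the window is then empty with probability at most $e^{-cND}$. With high probability the surrogate has no empty bin there, whereas the network has critical avalanches.

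The surrogates of [5] use a random rate, obtained by rectifying a continuous signal $X$. We consider their noiseless counterpart, in which an avalanche is an excursion of $X$ above a threshold $\vartheta$. Its duration is the length of the excursion, and its size is the integral of $X-\vartheta$ over it.

For $X$ defined on $[0,1]$, let $\mathcal N_T(u)$ and $\mathcal N_S(u)$ count the excursions whose duration, respectively size, exceeds $u$. Define

$$
\alpha=1+\limsup_{u\to0}\frac{\log(1+\mathcal N_T(u))}{\log(1/u)},\qquad
\tau=1+\limsup_{u\to0}\frac{\log(1+\mathcal N_S(u))}{\log(1/u)} .
$$

**Proposition.** *For every continuous $X$ and Lebesgue-almost every threshold $\vartheta$,*

$$
\tau\,(3-\alpha)\ge2 .
$$

*In particular, $(\tau,\alpha)=(3/2,2)$ can occur only at a null set of thresholds.*

*Proof.* The monotone function $\vartheta\mapsto\mathrm{Leb}\{X\le\vartheta\}$ has a finite derivative almost everywhere. At such a threshold, $\mathrm{Leb}\{0<X-\vartheta\le h\}\le C_\vartheta h$ for all $h>0$.

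An excursion of duration greater than $u$ and size at most $s$ spends time at least $u/2$ at heights at most $2s/u$. Hence

$$
\mathcal N_T(u)\le\mathcal N_S(s)+4C_\vartheta\,s/u^2 .
$$

Choosing $s=u^{2/\tau}$ gives $\alpha-1\le2-2/\tau$. ∎

The Brownian excursion exponents $(4/3,3/2)$, discussed in [23], give equality. The proposition does not exclude a rate designed for one particular threshold, nor apparent exponents fitted over a limited range.

## 6. Discussion

For the network (1), under (H), the scaling (2) and a subcritical initial state, we have established the following.

(i) The neurons become independent as the network grows. The limiting firing rate is the one that holds the branching ratio at one.

(ii) The critical state is reached after the time $t_*$, which is bounded in (3) and does not grow with $N$. It is then maintained at every step of a finite recording window, up to a negative power of $N$.

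(iii) When $1-b<a<b$, the avalanches of a single recording converge to a critical branching law. This law depends only on the fraction of excitatory neurons.

(iv) When $a<1-b$, the mean-field limit is the same but there are no empty bins.

These results bear on the question raised in [5]. Criticality and molecular chaos are compatible, so a test cannot treat them as exclusive alternatives. Molecular chaos describes a fixed number of neurons, whereas an avalanche involves the whole population on the time scale of the delay. Likewise, finding the same exponents across a region of parameters is not by itself evidence against criticality, even in a network without plasticity.

The theorems require a separation of time scales, since both the noise rate and the delay vanish with $N$. They do not cover the simulations of [5], which use a fixed sparse graph, equal excitatory amplitudes and strong external noise. We make no claim that those simulations are critical.

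Several questions remain. We have not shown that $\nu(t)$ converges as $t\to\infty$, and the avalanche law does not require it. The condition $a<b$ is used only to prove that silence recurs, and may not be optimal. Extending the result to a fixed random graph and to general synaptic amplitudes would bring it closer to Brunel's original network.

## Appendix A: Concentration estimates

*Proof of Lemma 1.* Let $\omega$ be a signed measure on $(-\infty,0)$ with total mass zero and finite first moment. Let $\|\omega\|$ be the $L^2$ norm of its distribution function. This is a Hilbert norm, and

$$
\|\omega\|=\sup\{\langle\varphi,\omega\rangle:\|\varphi'\|_2\le1\},\qquad \|\delta_v-\delta_{v'}\|^2=|v-v'| .
$$

Normalize $\varphi(0)=0$ and extend $\varphi$ by zero to the positive half-line. If $W$ is the total synaptic input in one step, input and reset transform $\varphi$ into

$$
v\mapsto\mathbb E\,\varphi(v+W)+\varphi(v_r)\,\mathbb P(W\ge-v).
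$$

The derivative of the first term has $L^2$ norm at most $\|\varphi'\|_2$. For the second term, $|\varphi(v_r)|\le|v_r|^{1/2}\|\varphi'\|_2$. On $(0,\infty)$, the law of $W$ is a mixture of shifted Gamma densities with total weight at most $x_k$. Each of these densities has $L^2$ norm at most one.

Composition with the leak does not increase $\|\varphi'\|_2$. Therefore

$$
\|\omega\Pi_k\|\le(1+|v_r|^{1/2}x_k)\|\omega\| .
$$

Let $\omega_k$ be the empirical distribution of population $X$ minus $\bar\rho_k$. Then $\omega_{k+1}=\omega_k\Pi_k+\xi_k$, where $\xi_k$ is an average of $n_X$ conditionally independent centered terms.

The mean squared norm of each term is at most the mean displacement caused by input and reset. This is $O(\lambda_k)$, because a neuron that fires was within its total excitatory input of the threshold. Hence $\mathbb E[\|\xi_k\|^2\mid\text{past}]\le C\lambda_k/N$.

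It follows that $e^{-C\Lambda_k}(\|\omega_k\|^2+1/N)$ is a nonnegative supermartingale for a suitable $C$. Its initial mean is $O(1/N)$, since $\rho_0$ has a finite mean. As $|M_k^X-m_k|\le K_E\|\omega_k\|$, the maximal inequality bounds the probability of failure by $Ce^{CL}/\log^2N$. ∎

*Proof of Lemma 2.* Rescale so that $|w_l|\le1$. Given the past, $Z_{l+1}^X$ is a sum of independent Bernoulli variables. Since $e^u-1-u\le u^2$ for $|u|\le1$, the process

$$
\exp\Big(s\sum w_l(Z_{l+1}^X-q_l^X)-s^2V\Big)
$$

is a supermartingale in $k$ for $|s|\le1$.

Take a union bound over $j$, $k$ and the values $s=\pm2^{-i}$ with $0\le i\le C\log N$. There are polynomially many choices. With high probability, the absolute value of the sum is therefore at most $|s|V+C|s|^{-1}\log N$ for all of them. Since $V$ is bounded by a power of $N$, optimizing over $s$ proves the lemma. ∎

## Appendix B: The critical branching law

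The offspring law has mean $1$, variance $1/f$ and span $1$. The size asymptotics in (4) is the classical result for total progeny. Kolmogorov's estimate gives $u_j:=Q(T>j)\sim2f/j$; both results can be found in [24]. From $u_{j+1}=f(1-e^{-u_j/f})$ we get $d_j:=Q(T=j)\sim2f/j^2$.

For $k<n$, put $p_{k,n}=\exp\big(-f^{-1}\sum_{j=n-k}^{n-1}u_j\big)$. Differentiating the $k$th iterate of $G$ gives $\mathbb E_Q[Y_k;T\le n]=(1-u_{n-k})\,p_{k,n}$. Subtracting the corresponding expression for $n-1$,

$$
\mathbb E_Q[Y_k;T=n]=p_{k,n}\Big[1-u_{n-k}-(1-u_{n-k-1})\,e^{-(u_{n-k-1}-u_{n-1})/f}\Big].
$$

For $k=\lfloor xn\rfloor$, we have $p_{k,n}\to(1-x)^2$, and the bracket is asymptotic to $2x/(n(1-x))$. Dividing by $d_n$ gives the parabola.

Convexity of $G$ gives $G'(1-u_j)\le d_{j+2}/d_{j+1}$, so $p_{k,n}\le C(n-k)^2/n^2$. The bracket is at most $C/(n-k)$. Dominated convergence then allows summation over $k$, which gives $\mathbb E_Q[S\mid T=n]\sim n^2/(6f)$.
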